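# Characterizing the Modal Priors that Make Surface-to-Interior Current Regression Linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior ocean currents can be predicted from the surface through an expansion in vertical modes. Su et al. (2026) proved that the conditional mean is linear when the modal coefficients are independent Gaussian fields. We keep independence and finite second moments, drop normality, and characterize linearity. The modal covariances define a family of variance-share operators. If these have no common eigenvector, the regression is linear exactly for an explicit class of Gauss–Poisson priors. With common eigenvectors, we obtain a necessary and sufficient condition when the surface field has exponential moments or a nonvanishing characteristic functional. Without either restriction, linearity forces normality exactly when the operators commute on no nonzero invariant subspace. For stationary modes on the plane with real-analytic spectral densities, a non-Gaussian ergodic prior with linear regression exists if and only if the variance shares are constant along parallel lines or along lines through the origin. A mixing one exists if and only if the second alternative holds.

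**Keywords:** characterization of distributions, conditional mean, ergodicity, infinite divisibility, oceanic eddy.

## 1 Introduction

The currents inside a mesoscale eddy are rarely measured, so they must be inferred from the surface. Whether a linear predictor suffices is a basic modeling question. Proposition 1 of Su et al. (2026) shows that it does if the coefficients of the vertical modes are independent Gaussian fields. Those authors then fit a neural network to allow for other priors. Their result leaves open which priors make the regression nonlinear.

Conditioning in infinite dimensions is well understood for Gaussian laws (Owhadi and Scovel, 2015; Steinwart, 2024), and Klebanov et al. (2021) studied its best linear approximation for general laws. Exact linearity is a classical characterization problem. For two independent scalar summands, linear regression on their sum makes the log-characteristic functions proportional near zero (Lukacs and Laha, 1964; Kagan et al., 1973). The closest result to ours is that of Akyol et al. (2012). For two summands in finite dimensions, they gave a necessary and sufficient differential equation and derived restrictions along eigendirections. Barnes et al. (2024) treated Gaussian noise under other losses.

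Courtade (2024) studied a related question: which laws on $\mathbb R^n$ split into independent parts along a family of subspaces? They are Gaussian apart from certain common blocks. Zhao (2026) gave a version for Borel laws on Hilbert space. In our problem, splitting must be deduced from the regression and is at first known only near the origin. Moreover, the standardized surface field need not take values in the Hilbert space, and a Poisson component can survive.

This paper makes two contributions. First, we solve the linearity equation for countably many independent fields with arbitrary, possibly nonstationary, covariances (Theorem 1). Noncommutativity produces a Gaussian part, continuous spectrum produces a Gauss–Poisson part, and common eigenvectors produce proportional log-characteristic functions. Only the last case needs a condition beyond second moments, and only for sufficiency. Second, for stationary modes on the plane, we show that curved level sets of the variance shares exclude every ergodic non-Gaussian solution (Theorem 2). For analytic spectra we determine exactly when ergodic or mixing non-Gaussian solutions exist (Theorem 3).

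Section 2 formulates the problem. Sections 3 and 4 treat general and stationary covariances, and Section 5 discusses the results. All proofs are in the appended Supplementary Material (SM).

## 2 Scientific problem and physical model

Fix a time, and let $D\subset\mathbb R^2$ be the set of observed sites. It may be a finite grid, a region or the plane. The quasi-geostrophic velocity at $x\in D$ and depth $z\in[-H,0]$ is

$$
\omega(x,z)=\omega^{S}(x,z)+\sum_{j\ge0}F_j(z)\nabla\theta_j(x). \tag{2.1}
$$

Here $\omega^S$ is a known linear transform of the sea surface temperature anomaly (SSTA), and the $F_j$ are orthonormal vertical modes. The following assumption holds throughout.

**Assumption 1.** (i) The $\theta_j$ are independent, centered, square-integrable and mean-square differentiable. They are independent of SSTA, and the series in (2.1) converges in mean square for every $(x,z)$. (ii) $F_j(0)\ne0$ for all $j$, and $\sum_j\mathbb E|\nabla\theta_j(x)|^2<\infty$ for all $x\in D$.

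The first condition in (ii) holds for Neumann Sturm–Liouville modes. The second says that the modal flow has finite mean energy in each water column. Neither is needed to prove that a regression is linear.

Let $Y=\omega(\cdot,0)-\omega^S(\cdot,0)$, and let $\mathcal H$ be the closed linear span in $L^2$ of its coordinates. This is a separable real Hilbert space. We call the regression **linear** if both coordinates of

$$
\mathbb E\{\omega(x,z)-\omega^S(x,z)\mid\omega(\cdot,0),\mathrm{SSTA}\} \tag{2.2}
$$

belong to $\mathcal H$ for every $(x,z)$. This is formula (4.5) of Su et al. (2026), with the integral against their kernel read as a mean-square limit of finite sums. Such a reading is needed because the kernel is a point mass when there is only one mode. Write $\xi(x,z)$ for the residual in (2.2). We call the prior *Gaussian* if every $\nabla\theta_j$ is Gaussian on $D$.

**Proposition 1 (Su et al., 2026).** *For a Gaussian prior, the regression is linear, and $\xi$ is Gaussian and independent of the surface fields.*

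We address three questions.

- Q1. Which priors give a linear regression?
- Q2. For which covariances is normality necessary?
- Q3. How does the answer change for ergodic or mixing stationary priors?

## 3 Linear regression under general covariances

### 3.1 Variance shares and Gauss–Poisson priors

For $f\in\mathcal H$, write $Y(f)$ for $f$ regarded as a random variable. Put $X_j(f)=\mathbb E\{Y(f)\mid\theta_j\}$, so that $Y(f)=\sum_jX_j(f)$. The *variance-share operators* are defined by

$$
\langle A_jf,g\rangle=\mathbb E\{X_j(f)X_j(g)\}.
$$

They depend only on the covariances. They are positive, and $\sum_jA_j=\mathrm{Id}$ strongly. A closed subspace is *invariant* if every $A_j$ preserves it.

Let $\phi(f)=\mathbb Ee^{iY(f)}$ and $\phi_j(f)=\mathbb Ee^{iX_j(f)}$. Let $\rho\in[\sqrt2,\infty]$ be the radius of the largest open ball about $0$ on which $\phi\ne0$. Denote by $\psi$ and $\psi_j$ the continuous logarithms of $\phi$ and $\phi_j$ that vanish at $0$.

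Let $\Delta=\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j=1\}$. The common eigenspaces

$$
\mathcal H_\lambda=\{f:A_jf=\lambda_jf\text{ for all }j\},\qquad\lambda\in\Delta,
$$

are orthogonal, so at most countably many are nonzero. Let $\mathcal H_0$ be the orthogonal complement of their sum, and write $f=f_0+\sum_\lambda f_\lambda$.

**Definition.** The prior is *Gauss–Poisson* on an invariant subspace $\mathcal L$ if there are a $\sigma$-finite measure space $(Z,\nu)$, a linear contraction $W:\mathcal L\to L^2(\nu)$ and a measurable map $\ell:Z\to\Delta$ such that, for all $j$ and $f\in\mathcal L$,

$$
WA_jf=\ell_j\,Wf, \tag{3.1}
$$

$$
\phi_j(f)=\exp\Big\{-\tfrac12\langle A_j\Gamma f,f\rangle+\int\ell_j\,\eta(Wf)\,d\nu\Big\}. \tag{3.2}
$$

Here $\Gamma=\mathrm{Id}-W^*W$ and $\eta(t)=e^{it}-1-it$.

Such a surface field is a Gaussian background plus a Poisson cloud of patterns. By (3.1), each pattern is a generalized common eigenvector with eigenvalues $\ell_j$. By (3.2), it is assigned to mode $j$ with probability $\ell_j$. Every triple satisfying (3.1) on $\mathcal H$ defines a prior with the prescribed covariances (Section S3). This prior is Gaussian exactly when $W=0$.

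### 3.2 Characterization of linearity

**Theorem 1.**

*(a) If the prior is Gauss–Poisson on $\mathcal H$, the regression is linear.*

*(b) If the regression is linear, the prior is Gauss–Poisson on $\mathcal H_0$, and*

$$
\psi_j(f)=\psi_j(f_0)+\sum_\lambda\lambda_j\psi(f_\lambda)\qquad\text{for all }j\text{ and }\|f\|<\rho. \tag{3.3}
$$

*In particular, if the $A_j$ have no common eigenvector, the regression is linear if and only if the prior is Gauss–Poisson on $\mathcal H$.*

*(c) Suppose that $\rho=\infty$, or that each coordinate of $Y$ has a finite moment generating function near zero. Then the two conditions in (b) together imply linearity. They also imply that the restrictions of each $X_j$ to $\mathcal H_0$ and to the $\mathcal H_\lambda$ are independent.*

Theorem 1 answers Q1, and the case $W=0$ gives the linearity in Proposition 1. The extra hypothesis in (c) cannot simply be dropped (Section S2).

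Let $\mathcal K$ be the largest invariant subspace on which the $A_j$ commute. The next result answers Q2 using only second moments.

**Corollary 1.** *Fix the modal covariances. Linearity implies that the prior is Gaussian if and only if $\mathcal K=\{0\}$. On a finite grid, this means that the $A_j$ have no common eigenvector.*

With two modes, $A_1=\mathrm{Id}-A_0$, so $\mathcal K=\mathcal H$. With three or more modes on a grid and $\dim\mathcal H\ge2$, the typical situation is the opposite. Indeed, $\mathcal K=\{0\}$ whenever $A_0$ has simple eigenvalues and $A_1$ has no zero entry in the eigenbasis of $A_0$. Lebesgue-almost every pair has this property.

Proposition 1 also has a converse, which extends the scalar characterization by constant conditional variance (Lukacs and Laha, 1964).

**Corollary 2.** *Suppose that $\ker(\mathrm{Id}-A_j)=\{0\}$ for all $j$, so that no surface functional is carried by a single mode. Then the prior is Gaussian if and only if the regression is linear and the conditional covariance function of $\xi$ given the surface fields is nonrandom.*

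Noncommutativity also bounds the benefit of nonlinear prediction from below. Define

$$
\epsilon_j^2=\sup_{\|g\|\le1}\mathbb E\big[\mathbb E\{X_j(g)\mid Y\}-Y(A_jg)\big]^2 .
$$

This is the largest reduction in mean squared error over the best linear predictor of $X_j(g)$.

**Proposition 2.** *If $\mathbb EY(f)^4\le M^2\|f\|^4$ for all $f$, then for all $j,l$ and unit vectors $u,v,w$,*

$$
\epsilon_j+\epsilon_l\ge\frac1{4M}\,\big|\mathbb E\{Y((A_jA_l-A_lA_j)u)\,Y(v)\,Y(w)\}\big| .
$$

## 4 Stationary modes on the plane

Let $D=\mathbb R^2$. Assume in this section that each $F_j(0)\theta_j$ is strictly stationary with spectral density $s_j$, and that $s=\sum_js_j$ satisfies $0<\int(1+|k|^2)s(k)\,dk<\infty$. Put $\mu(dk)=s(k)\,dk$ and

$$
a(k)=(s_j(k)/s(k))_{j\ge0}\in\Delta .
$$

Call $k_0$ a *curved point* if, for some bounded Borel function $R$, the function $R\circ a$ agrees $\mu$-a.e. near $k_0$ with a $C^2$ function $r$ such that $\nabla r(k_0)\ne0$ and the level curve of $r$ has nonzero curvature at $k_0$. For example, $r$ may be a ratio of two modal spectra.

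**Theorem 2.** *Suppose that $\mu$-almost every point is curved and that $Y$ is ergodic under translations. Then the regression is linear if and only if the prior is Gaussian.*

This resembles the theorem of Foiaş and Strătilă (1968), in which ergodicity and a thin spectrum force normality; see also Roy (2009). Here the spectrum is absolutely continuous. It is linearity that confines each Poisson pattern to a curve.

For analytic spectra, two geometric conditions describe all exceptions:

- **(P)** for some unit vector $e$, $a(k)$ is a.e. a function of $k\cdot e$;
- **(R)** $a(k)$ is a.e. a function of $k/|k|$.

Constant shares satisfy both. A prior is called ergodic or mixing if the family $(\theta_j)$ is jointly so.

**Theorem 3.** *Fix spectral densities $s_j$ that are real analytic on $\mathbb R^2$. Consider non-Gaussian stationary priors with these spectra and a linear regression.*

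*(a) Such a prior always exists.*

*(b) An ergodic one exists if and only if (P) or (R) holds.*

*(c) A mixing one exists if and only if (R) holds.*

Theorem 3 answers Q3 for all exponentially decaying covariances, including the differentiable Matérn and squared exponential families. The mixing examples are a Poisson version of the turning bands construction of Matheron (1973).

**Corollary 3.** *Suppose that the $s_j$ are real analytic, isotropic and not all proportional. For every non-Gaussian ergodic prior, there is $L<\infty$ such that the regression is nonlinear on every observation window containing the disc $\{|x|\le L\}$.*

## 5 Discussion

These results identify when nonlinear learning can improve on linear prediction at the population level. It does so for every non-Gaussian prior when $\mathcal K=\{0\}$. It also does so on large windows for every non-Gaussian ergodic prior with nonproportional isotropic Matérn covariances. On the other hand, non-normality does not suffice in general, even under mixing.

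We have assumed independent modes and an exactly observed surface. When common eigenvectors exist and neither hypothesis in Theorem 1(c) holds, our structural conditions are necessary but need not be sufficient. The classification of ergodic priors for nonanalytic spectra that are not curved almost everywhere is left open.

# Supplementary Material

## S1 Differential equation and splitting

Write $\partial_g$ for the derivative in direction $g$. Finite second moments make $\phi$ and $\phi_j$ twice continuously differentiable on finite-dimensional subspaces. Also,

$$
|1-\phi(f)|\le\|f\|^2/2,\qquad|\phi(f)-\phi(g)|\le\|f-g\|.
$$

The first lemma is the classical differential criterion (cf. Akyol et al., 2012, Theorem 6), adapted to (2.1).

**Lemma S1.** *Put $R_j(g)=X_j(g)-Y(A_jg)$. The regression is linear if and only if*

$$
\mathbb E\{R_j(g)e^{iY(f)}\}=0\qquad\text{for all }j,f,g. \tag{S1}
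$$

*In that case each $R_j(g)$ lies in the closed span of the coordinates of $\xi$. On a ball where $\phi\ne0$, (S1) is equivalent to*

$$
\partial_g\psi_j(f)=\partial_{A_jg}\psi(f). \tag{S2}
$$

*Proof.* Suppose that $\sum_j\mathbb E\delta_j^2<\infty$ and that $\sum_jF_j(z)\delta_j$ converges in $L^2$ for every $z$. Then each $\delta_j$ is in the closed span of these sums. Indeed, if $V$ is orthogonal to all the sums, the orthonormal series $\sum_j\mathbb E(V\delta_j)F_j$ has square-summable coefficients and converges everywhere to zero. Its coefficients therefore vanish.

Let $V_j$ be a fixed coordinate of $\nabla\theta_j(x)$, and let $P_{\mathcal H}$ be the projection onto $\mathcal H$. Since SSTA is independent of the modes, the corresponding coordinate of (2.2) is $\sum_jF_j(z)\mathbb E(V_j\mid Y)$. Apply the observation to $\delta_j=\mathbb E(V_j\mid Y)-P_{\mathcal H}V_j$. It shows that linearity is equivalent to

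$$
\mathbb E\{X_j(g)\mid Y\}=P_{\mathcal H}X_j(g)=Y(A_jg)\qquad\text{for all }j,g.
$$

This is (S1), because the $e^{iY(f)}$ are total in $L^2(\sigma(Y))$. The choice $\delta_j=V_j-P_{\mathcal H}V_j$ gives the claim about $\xi$. Finally, by independence, $i$ times the left side of (S1) equals $\phi(f)\{\partial_g\psi_j(f)-\partial_{A_jg}\psi(f)\}$. ∎

Let $\mathcal N$ be the smallest invariant subspace containing the ranges of all commutators $[A_j,A_l]$. Taking adjoints shows that $\mathcal N=\mathcal K^\perp$.

On $\mathcal K$, the $A_j$ have a joint spectral measure $\Pi$. It is concentrated on $\Delta$ because $\sum_jA_j=\mathrm{Id}$. Extend each $\Pi(Q)$ by zero on $\mathcal N$. Then $\Pi(\{\lambda\})$ projects onto $\mathcal H_\lambda$. For $f\in\mathcal H_0$, the measure $\sigma_f(Q)=\|\Pi(Q)f\|^2$ is therefore atomless.

**Lemma S2.** *Assume linearity. Let $\mathcal L$ be $\mathcal H$ or $\mathcal H_0$, and let $U$ be an open ball about $0$ in $\mathcal L$ on which $\phi\ne0$. If $P=P_{\mathcal N}$ or $P=\Pi(Q)$, then*

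$$
\psi(f)=\psi(Pf)+\psi(f-Pf),\qquad f\in U,
$$

*and the same identity holds for each $\psi_j$. Moreover, $\psi(f)=-\|f\|^2/2$ on $U\cap\mathcal N$.*

*Proof.* As in source separation (Yeredor, 2000), consider the Hessian $B_f(g,h)=\partial_g\partial_h\psi(f)$. It is a bounded symmetric bilinear form on $\mathcal L$. By (S2), the Hessian of $\psi_j$ is $B_f(A_jg,h)$. Its symmetry gives

$$
B_f(A_jg,h)=B_f(g,A_jh). \tag{S3}
$$

Thus the real and imaginary parts of $B_f$ are self-adjoint operators commuting with every $A_j$. They preserve $\mathcal N$ and $\mathcal K\cap\mathcal L$, and they commute with $P$. Hence the mixed derivative of

$$
(t,t')\mapsto\psi(tPf+t'(f-Pf))
$$

vanishes on $[0,1]^2$. This proves the splitting. Since $A_j$ commutes with $P$, the same argument applies to $\psi_j$.

Next we use the permutation argument which shows that the center of a cubic form is commutative (Harrison, 1975). Put $A=A_j$ and $A'=A_l$, and fix $u,v,w\in\mathcal L$. Restrict $\psi$ to a finite-dimensional subspace containing all the directions below. Four applications of (S3) give, in the sense of distributions,

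$$
\begin{aligned}
\partial_{AA'u}\partial_v\partial_w\psi
&=\partial_{A'u}\partial_v\partial_{Aw}\psi
=\partial_u\partial_{A'v}\partial_{Aw}\psi\\
&=\partial_{Au}\partial_{A'v}\partial_w\psi
=\partial_{A'Au}\partial_v\partial_w\psi .
\end{aligned} \tag{S4}
$$

No third moments are needed, since the third derivatives are distributional.

The continuous function $f\mapsto B_f([A,A']u,v)$ is therefore constant in direction $w$. Taking $w\in U$ gives $B_w([A,A']u,\cdot)=B_0([A,A']u,\cdot)$. By (S3), the subspace $\{g:B_w(g,\cdot)=B_0(g,\cdot)\}$ is invariant, so it contains $\mathcal N$. Since $B_0=-\langle\cdot,\cdot\rangle$, integration along rays proves the last claim. ∎

## S2 Proof of Theorem 1

We use two standard facts.

1. A limit in law of row sums of a rowwise independent, uniformly negligible array in $\mathbb R^n$ is infinitely divisible (Sato, 1999, Theorem 9.3).
2. A random sequence with infinitely divisible finite-dimensional laws has a unique Lévy–Khintchine triplet, with a $\sigma$-finite Lévy measure $\nu$ on $\mathbb R^{\mathbb N}\setminus\{0\}$ (Rosiński, 2018, Corollary 2.9 and Theorem 2.12). For a centered square-integrable sequence, the coordinates lie in $L^2(\nu)$. Its log-characteristic function at a finitely supported $t$ is $-\frac12t^\top\Gamma t+\int\eta(t\cdot\zeta)\,\nu(d\zeta)$, with $\Gamma$ nonnegative definite (Sato, 1999, Section 25).

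**Proof of (b).**

*Step 1: $\phi$ has no zeros on $\mathcal H_0$.* Suppose that the largest zero-free ball in $\mathcal H_0$ has finite radius $\rho_0$, and take $f$ in it. Divide $\Delta$ into $m$ sets of equal $\sigma_f$-measure. For large $m$, Lemma S2 gives

$$
|\phi(f)|\ge e^{-\|P_{\mathcal N}f\|^2/2}\{1-\|P_{\mathcal K}f\|^2/(2m)\}^m .
$$

Letting $m\to\infty$ yields $|\phi(f)|\ge e^{-\rho_0^2/2}$. As $\phi$ is Lipschitz, it has no zeros on a larger ball, a contradiction.

Lemma S2 now holds on all of $\mathcal H_0$. Thus, for every finite partition $(Q_l)$ of $\Delta$, the restrictions of $Y$ to $\mathcal N$ and to the spaces $\Pi(Q_l)\mathcal H_0$ are independent. The first of these is Gaussian.

*Step 2: infinite divisibility.* Given $g_1,\dots,g_n\in\mathcal H_0$, divide $\Delta$ into $m$ sets of equal measure under $\sum_p\sigma_{g_p}$. The vector $(Y(P_{\mathcal K}g_p))_p$ is then a sum of $m$ independent vectors with second moments $O(1/m)$. It is infinitely divisible by the first fact. Adding the independent Gaussian part shows the same for $(Y(g_p))_p$.

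Apply the second fact to $(Y(e_n))$, where $(e_n)$ is an orthonormal basis of $\mathcal H_0$. Let $Z$ be the set of nonzero sequences and put $We_n(\zeta)=\zeta_n$. Comparing variances shows that $W$ extends to a contraction and that $\Gamma=\mathrm{Id}-W^*W$. By continuity,

$$
\psi(f)=-\tfrac12\langle\Gamma f,f\rangle+\int\eta(Wf)\,d\nu,\qquad f\in\mathcal H_0. \tag{S5}
$$

*Step 3: construction of $\ell$.* Uniqueness of Lévy measures gives $W=0$ on $\mathcal N$. The Lévy measure of an independent pair is carried by the coordinate axes. Hence

$$
(W\Pi(Q)f)\,(W\Pi(Q^c)g)=0\quad\nu\text{-a.e.},\qquad f,g\in\mathcal H_0.
$$

Set $Z_Q=\bigcup_n\{W\Pi(Q)e_n\ne0\}$. Then $W\Pi(Q)f$ vanishes off $Z_Q$, while $W\Pi(Q^c)f$ vanishes on $Z_Q$. Their sum is $Wf$, so $W\Pi(Q)=\mathbf 1_{Z_Q}W$.

The operators $A_j^{(m)}=m^{-1}\sum_{l=1}^m\Pi(\{\lambda_j\ge l/m\})$ converge in norm to $A_jP_{\mathcal K}$. They satisfy $WA_j^{(m)}=\ell_j^{(m)}W$ for functions $0\le\ell_j^{(m)}\le1$. A weak-* limit point $\ell_j$ in $L^\infty(\nu)$ satisfies (3.1). Since $\sum_jA_j=\mathrm{Id}$ and every point of $Z$ has a nonzero coordinate, $\sum_j\ell_j=1$ a.e.

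*Step 4: the modal laws.* By (3.1), $W^*WA_j=W^*\ell_jW$ is self-adjoint, so $\Gamma$ commutes with $A_j$. Differentiating (S5) gives

$$
\partial_{A_jg}\psi(f)=-\langle A_j\Gamma f,g\rangle+i\int\ell_j\,(e^{iWf}-1)\,Wg\,d\nu. \tag{S6}
$$

The right side is the derivative of the exponent in (3.2). Integrating (S2) along rays proves (3.2).

For $\|f\|<\rho$, Lemma S2 and continuity give $\psi_j(f)=\psi_j(f_0)+\sum_\lambda\psi_j(f_\lambda)$. On $\mathcal H_\lambda$, integration of (S2) gives $\psi_j=\lambda_j\psi$. This proves (3.3). ∎

**Proof of (a).** Multiplying (3.2) over $j$ shows that $\phi$ has no zeros and that (S5) holds on $\mathcal H$. Then (S6) gives (S2) everywhere, and Lemma S1 applies. ∎

**Proof of (c).** We have $\psi=\sum_j\psi_j$ for $\|f\|<\rho$. Indeed, $\phi=\prod_j\phi_j$, and $|\psi_j(tf)|\le\langle A_jf,f\rangle$ for $0\le t\le1$ and all large $j$. Summing (3.3) therefore gives

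$$
\psi(f)=\psi(f_0)+\sum_\lambda\psi(f_\lambda).
$$

On this ball, (S2) follows for $g\in\mathcal H_0$ from (S6), and for $g\in\mathcal H_\lambda$ from (3.3). It extends to all $g$ by linearity and continuity. Also, (3.3) gives

$$
\phi_j(f)=\phi_j(f_0)\prod_\lambda\phi_j(f_\lambda),\qquad\|f\|<\rho. \tag{S7}
$$

If $\rho=\infty$, the proof is complete.

Otherwise, let $f$ be a finite combination of coordinates of $Y$. Then $Y(f)$ has an exponential moment, and so does $X_j(f)$ by Jensen's inequality. The function $t\mapsto\mathbb E\{R_j(g)e^{itY(f)}\}$ is real analytic and vanishes near zero, so it vanishes identically. Evaluated at $tf$, the two sides of (S7) are characteristic functions that agree near zero. One has an exponential moment, so they agree everywhere. Such $f$ are dense, and (S1) and (S7) extend to $\mathcal H$. ∎

**A counterexample without the hypothesis of (c).** Take one site and two modes with $F_j(0)\theta_j(x)=x_1V_j$. Let $\chi$ be a smooth characteristic function that is positive on $(-1,1)$ and zero elsewhere. Give $V_j$, $j=0,1$, the characteristic function

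$$
\chi(t)+\tfrac12\{\chi(t-3-j)+\chi(t+3+j)\}.
$$

These functions agree up to their first zero. Thus $\mathcal H_0=\{0\}$ and (3.3) holds with $\lambda=(1/2,1/2)$. On $(3,4)$ both are positive and their ratio is nonconstant, which violates (S1).

## S3 Proofs of Corollaries 1 and 2 and Proposition 2

**Realizing a triple.** Suppose that (3.1) holds on $\mathcal H$. Independently for each $j$, let $X_j'(f)$ be the sum of a Gaussian process with covariance $A_j\Gamma$ and an independent compensated Poisson integral of $Wf$ with intensity $\ell_j\nu$. It satisfies (3.2) and has variance $\langle A_jf,f\rangle$.

Hence $\iota_j:X_j(f)\mapsto X'_j(f)$ is an isometry. Let $P_j$ project onto the closure of $X_j(\mathcal H)$. Add to $\iota_jP_j\theta_j(x)$ an independent Gaussian field with the covariance of $(\mathrm{Id}-P_j)\theta_j(x)$. The resulting field has the covariance of $\theta_j$, and its gradient on $D$ is $\iota_j\nabla\theta_j$.

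**Proof of Corollary 1.** If $\mathcal K=\{0\}$, then $\mathcal H=\mathcal H_0=\mathcal N$. Linearity gives (3.2), with $W=0$ by Step 3.

Otherwise, take a unit vector $g\in\mathcal K$. The spectral theorem identifies the invariant subspace generated by $g$ with $L^2(\Delta,\sigma_g)$. Let $W$ be the projection onto this subspace followed by the identification, and put $\ell(\lambda)=\lambda$. Then (3.1) holds and $W\ne0$. The resulting prior is non-Gaussian, and its regression is linear.

The last assertion holds because commuting symmetric matrices have a common eigenvector. ∎

**Proof of Corollary 2.** One direction is Proposition 1. For the other, fix $\|f\|<\rho$ and $g$, and put $g_1=(\mathrm{Id}-A_j)g$ and $g_2=A_jg$. For small $t$, independence gives

$$
\mathbb Ee^{itR_j(g)+iY(f)}=\exp\{\psi_j(f+tg_1)+(\psi-\psi_j)(f-tg_2)\}.
$$

By (S2), the first derivative of the exponent at zero vanishes, and the second is $B_f(A_j(\mathrm{Id}-A_j)g,g)$. Hence

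$$
\mathbb E\{R_j(g)^2e^{iY(f)}\}=-\phi(f)\,B_f(A_j(\mathrm{Id}-A_j)g,g).
$$

By Lemma S1 and the hypothesis on $\xi$, the variable $\mathbb E\{R_j(g)^2\mid Y\}$ is constant. So the left side equals $\phi(f)\mathbb ER_j(g)^2$. Polarization, using (S3), shows that $B_f-B_0$ annihilates the range of every $A_j(\mathrm{Id}-A_j)$.

These ranges have dense span. Indeed, a vector orthogonal to them is annihilated by every $A_j$, since $\mathrm{Id}-A_j$ is injective, and so is zero. Thus $B_f=B_0$, and $\psi_j(f)=-\langle A_jf,f\rangle/2$ near zero. A normal law is determined by its characteristic function near zero, so each $X_j$ is Gaussian. ∎

**Proof of Proposition 2.** Put $\kappa(u,v,w)=\mathbb E\{Y(u)Y(v)Y(w)\}$. By independence,

$$
\mathbb E\{X_j(u)Y(v)Y(w)\}=\mathbb E\{X_j(u)X_j(v)X_j(w)\},
$$

which is symmetric in $u,v,w$. For vectors of norm at most one, Cauchy–Schwarz shows that it differs from $\kappa(A_ju,v,w)$ by at most $M\epsilon_j$. Moving $A_j$ between two arguments of $\kappa$ therefore changes its value by at most $2M\epsilon_j$. The four moves in (S4) give $|\kappa([A_j,A_l]u,v,w)|\le4M(\epsilon_j+\epsilon_l)$. ∎

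## S4 Proof of Theorem 2

The coordinates of $Y(x)$ correspond to the functions $ik_me^{ik\cdot x}$, $m=1,2$, which are total in $L^2(\mu)$. Thus $\mathcal H$ is the space of $h\in L^2(\mu)$ with $h(-k)=\overline{h(k)}$. The operator $A_j$ is multiplication by $a_j$, and translation by $x$ is $U_xh=e^{ik\cdot x}h$.

In the next three lemmas, assume that the regression is linear and that there is no common eigenvector. Take $(Z,\nu,W,\ell)$ from Section S2, and extend $W$ complex-linearly to $L^2(\mu)$. Starting from polynomials, (3.1) and the monotone class theorem give

$$
W\{(R\circ a)h\}=R(\ell)\,Wh\qquad\text{for bounded Borel }R. \tag{S8}
$$

Define $\tau_x=(WU_xe_n)_n$. It is nonzero a.e., because $(U_xe_n)$ is a basis. By stationarity and uniqueness of the Lévy measure, $\tau_x$ preserves $\nu$. The operators $T_xG=G\circ\tau_x$ satisfy $T_xW=WU_x$ and form a unitary group on $L^2(\nu)$.

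This group is strongly continuous. It suffices to check this on Lipschitz functions of finitely many coordinates that vanish at zero, which are dense. We may therefore use jointly measurable versions of $x\mapsto T_xG$.

The next lemma follows the argument of Rosiński and Żak (1997); see also Roy (2007).

**Lemma S3.** *If $Y$ is ergodic under translations in a nonzero linear subspace $S\subset\mathbb R^2$, then no nonzero element of $L^2(\nu)$ is fixed by all $T_x$, $x\in S$.*

*Proof.* For $f\in\mathcal H$, put $G=e^{iWf}-1$. By (S5),

$$
\phi(U_xf-f)=|\phi(f)|^2\exp\{\langle\Gamma U_xf,f\rangle+\langle T_xG,G\rangle\}.
$$

Since $\Gamma$ commutes with $U_x$, both terms in the exponent are continuous positive definite functions of $x$. Expanding the exponential shows that it equals $1+\langle T_xG,G\rangle$ plus a positive definite function.

Positive definite functions have nonnegative mean value over $S$. By ergodicity, the exponential has mean value one. Hence $\langle T_xG,G\rangle$ has mean value zero, and $G$ is orthogonal to all fixed vectors.

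A nonzero fixed vector would give an invariant set $Z'$ with $0<\nu(Z')<\infty$. Then $\int_{Z'}(1-\cos Wf)\,d\nu=0$ for every $f$. Taking $f=e_n/m$ for all $n,m$ shows that every coordinate vanishes a.e. on $Z'$, which is impossible. ∎

**Lemma S4.** *Fix $x$ and a Borel set $O$. Suppose that, for each $\delta>0$, there is a finite partition $(O_l)$ of $O$ with two properties: $k\cdot x$ oscillates by at most $\delta$ on each cell, and $Wh\cdot Wh'=0$ whenever $h,h'$ are supported in different cells. Then $T_x|Wh|=|Wh|$ for every $h$ supported in $O$.*

*Proof.* Put $h_l=h\mathbf 1_{O_l}$ and choose $k_l\in O_l$. Then

$$
|Wh|^2=\sum_l|e^{ik_l\cdot x}Wh_l|^2,\qquad(T_x|Wh|)^2=\sum_l|WU_xh_l|^2.
$$

The reverse triangle inequality gives

$$
\big\|T_x|Wh|-|Wh|\big\|^2\le\sum_l\|U_xh_l-e^{ik_l\cdot x}h_l\|^2\le\delta^2\|h\|^2 .
$$

Let $\delta\to0$. ∎

**Lemma S5.** *If $Y$ is ergodic, every curved point has a neighborhood $O$ such that $Wh=0$ for all $h$ supported in $O$.*

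*Proof.* After exchanging axes if necessary, use $(p,c)=(k_1,r(k))$ as local coordinates. Choose a small open rectangle $I\times J$ and write

$$
O=\{(p,\gamma(p,c)):p\in I,\ c\in J\}.
$$

We may assume that $r$ and $\gamma$ are Lipschitz and that $|\partial_p^2\gamma|$ is bounded away from zero. Put $c(\zeta)=R(\ell(\zeta))$, with $R$ as in the definition of a curved point.

Let $h_1,h_2$ be supported in the images of disjoint compact rectangles $I_m\times J_m\subset I\times J$. We claim that

$$
Wh_1\cdot Wh_2=0. \tag{S9}
$$

If $J_1\cap J_2=\emptyset$, this follows from (S8). Otherwise $I_1\cap I_2=\emptyset$. Enlarge these intervals slightly to disjoint compact intervals $I_1',I_2'\subset I$.

*Step 1: a bound for each pattern.* Choose a Schwartz function $\chi$ with $|\chi|\ge1$ on the unit disc and $\hat\chi$ supported in that disc. For large $L$, put

$$
\chi_L=\chi(\cdot/L),\qquad u_m(x)=WU_xh_m,\qquad v_m=\chi_Lu_m .
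$$

For almost every $\zeta$, the function $v_m(\cdot,\zeta)$ lies in $L^1\cap L^2(\mathbb R^2)$. Interchanging $W$ with the Bochner integral gives

$$
\hat v_m(k)=W\{\hat\chi_L(k-\cdot)h_m\}.
$$

The function in braces is supported within $1/L$ of $k$. By (S8) and Fubini's theorem, for almost every $\zeta$ the transform $\hat v_m(\cdot,\zeta)$ vanishes a.e. outside

$$
N_m=\{k:k_1\in I_m',\ |k_2-\gamma(k_1,c(\zeta))|\le C/L\}.
$$

It vanishes altogether if $c(\zeta)\notin J$. Here and below, constants $C$ do not depend on $L$ or $\zeta$.

We now use the overlap estimate of planar restriction theory (Fefferman, 1973). If $k\in N_1$ and $k'-k\in N_2$, then

$$
|k_2'-\gamma(k_1,c(\zeta))-\gamma(k'_1-k_1,c(\zeta))|\le2C/L .
$$

On the interval $I_1'\cap(k_1'-I_2')$, the derivative in $k_1$ of the expression inside the modulus is bounded away from zero. This follows from the curvature bound and the separation of $I_1'$ and $I_2'$. Hence $N_1\cap(k'-N_2)$ has area at most $CL^{-2}$.

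Apply Cauchy–Schwarz to $\hat v_1*\hat v_2$ and then Plancherel's theorem. For almost every $\zeta$, this gives

$$
\int|v_1v_2|^2dx\le CL^{-2}\int|v_1|^2dx\int|v_2|^2dx. \tag{S10}
$$

*Step 2: averaging over patterns.* Put

$$
q=|Wh_1|^2+|Wh_2|^2\in L^1(\nu),\qquad M_Lq=L^{-2}\int|\chi_L(x)|^2\,T_xq\,dx .
$$

By (S10), the average of $|u_1u_2|^2$ over $|x|\le L$ is at most $C(M_Lq)^2$. The average of $|u_1u_2|$ is at most $M_Lq$. Let $\Theta(t)=\min(t,t^2)$. Integrating over $Z$ and using invariance of $\nu$, we obtain

$$
\int\Theta(|Wh_1\,Wh_2|)\,d\nu\le C\int\Theta(M_Lq)\,d\nu. \tag{S11}
$$

Write $q=q'+q''$, where $q'=q\mathbf 1_{\{q\le n\}}\in L^2(\nu)$. Since $\Theta(t+t')\le4t^2+2t'$ for $t,t'\ge0$, the right side of (S11) is at most

$$
C\{\|M_Lq'\|_{L^2(\nu)}^2+\|q''\|_{L^1(\nu)}\}.
$$

The Fourier transform of $|\chi|^2$ vanishes at infinity. By Lemma S3, the spectral measure of $(T_x)$ has no atom at zero. Thus the first term tends to zero as $L\to\infty$. The second tends to zero as $n\to\infty$. This proves (S9).

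*Step 3: conclusion.* Divide $I\times J$ into small rectangles. Their images have $\mu$-null boundaries, so (S9) extends by approximation to functions supported in different cells. By Lemma S4, $|Wh|$ is fixed by every $T_x$ whenever $h$ is supported in $O$. By Lemma S3, it is zero. ∎

**Proof of Theorem 2.** Gaussian priors give a linear regression. Conversely, assume linearity.

Near a curved point, each level set of $a$ is contained, up to a $\mu$-null set, in a regular curve. Countably many such neighborhoods cover the curved points. Hence every level set of $a$ is $\mu$-null, and there is no common eigenvector.

Theorem 1(b) therefore gives (3.2) on $\mathcal H$. Lemma S5 and a countable covering give $W=0$. ∎

## S5 Proofs of Theorem 3 and Corollary 3

**Constructions.** In each case we give an isometry $W$ satisfying (3.1), together with maps $\tau_x$ that preserve $\nu$ and $\ell$ and satisfy $WU_xh=(Wh)\circ\tau_x$. Construct $X_j'$ as in Section S3 and set

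$$
\theta_j(x)=X_j'(U_x1)/F_j(0).
$$

This prior is stationary and non-Gaussian, and it has the required spectra. Its regression is linear by Theorem 1(a). Below, $\alpha$ ranges over $\mathbb R/2\pi\mathbb Z$.

For (a), take $\nu=\mu(dk)\,d\alpha/2\pi$ and $\ell=a(k)$, with

$$
Wh(k,\alpha)=\sqrt2\,\mathrm{Re}\{e^{i\alpha}h(k)\},\qquad\tau_x(k,\alpha)=(k,\alpha+k\cdot x).
$$

For (b) and (c), parametrize the lines on which $a$ is constant as $b_c+tv_c$, $t\in\mathbb R$, and write $\mu=w_c(t)\,dt\,dc$.

- Under (P), take $c\in\mathbb R$, $b_c=ce$, $v_c=e^\perp$ and $w_c(t)=s(b_c+tv_c)$.
- Under (R), take $c\in[0,\pi)$, $b_c=0$, $v_c=(\cos c,\sin c)$ and $w_c(t)=|t|s(tv_c)$. Since $a$ is even, it is constant on whole lines.

Let $\nu=dc\,dy\,d\alpha/2\pi$ with $y\in\mathbb R$, and let $\ell$ be the value of $a$ on line $c$. Define

$$
Wh(c,y,\alpha)=\sqrt2\,\mathrm{Re}\Big\{\frac{e^{i\alpha}}{\sqrt{2\pi}}\int e^{-ity}h(b_c+tv_c)\,w_c(t)^{1/2}\,dt\Big\},
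$$

where the integral is an $L^2$ Fourier transform. This is an isometry by Plancherel's theorem, and it satisfies (3.1). The required maps are

$$
\tau_x(c,y,\alpha)=(c,\ y-v_c\cdot x,\ \alpha+b_c\cdot x).
$$

For $f,g\in\mathcal H$, (3.2) gives

$$
\phi_j(U_xf+g)=\phi_j(f)\phi_j(g)\exp\int\ell_j\,\{(e^{iWf}-1)\circ\tau_x\}\,(e^{iWg}-1)\,d\nu .
$$

Approximate $e^{iWf}-1$ and $e^{iWg}-1$ in $L^2(\nu)$ by bounded functions supported in $\{|c|,|y|\le n\}$. For these approximations, the integral is bounded by a constant times the Lebesgue measure of

$$
\{c:|c|\le n,\ |v_c\cdot x|\le2n\}.
$$

Under (R), this measure tends to zero as $|x|\to\infty$. Under (P), it does so along $\mathbb Re^\perp$.

Finite products of the variables $e^{iX'_j(f_j)}$ are total in the $L^2$ space of the prior, and the modes are independent. The prior is therefore mixing under (R). Under (P) it is mixing along one direction, and hence ergodic.

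**Necessity in (b).** Suppose that a non-Gaussian ergodic prior has a linear regression. Relabel so that $s_0\not\equiv0$. Then $s_0>0$ a.e., and $r_j=s_j/s_0=a_j/a_0$ a.e. If all $r_j$ are constant, (R) holds. Otherwise, choose a nonconstant ratio $r=r_l$. By analyticity, $\nabla r\ne0$ a.e.

Consider the functions

$$
(\nabla^\perp r)^\top(\nabla^2r)(\nabla^\perp r)\qquad\text{and}\qquad\det(\nabla r,\nabla r_j),\quad j\ge0,
$$

where $\nabla^\perp=(-\partial_2,\partial_1)$. Each becomes analytic on $\mathbb R^2$ after multiplication by a power of $s_0$. So each vanishes either identically or only on a null set.

A point where the first function is nonzero is curved. A point $k_0$ where one of the determinants is nonzero is also curved: use $r+t\{r_j-r_j(k_0)\}^2$ for a suitable constant $t$. By Theorem 2, all these functions must vanish identically.

Near a regular point of $r$, the level curves $\{r=c\}$ are therefore segments of lines $L_c$ that vary continuously with $c$. Every $r_j$ is constant on these segments. By analytic continuation, $s_l=cs_0$ on all of $L_c$. Hence lines with different values of $c$ meet only at zeros of $s_0$. These zeros are isolated on each $L_c$.

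Define the analytic vector fields $V_j=s_0\nabla s_j-s_j\nabla s_0$. They are odd, because the spectra are even. There are two cases.

*Case 1: all the lines have the same direction $e^\perp$.* Then $e^\perp\cdot V_j=0$ on an open set, and hence everywhere.

*Case 2: two lines $L_{c_1}$ and $L_{c_2}$ cross at a point $b$.* For $c$ near $c_2$, the point $L_c\cap L_{c_1}$ varies continuously in a discrete set, so it equals $b$. Thus $(k-b)\cdot V_j(k)=0$ on an open set, and hence everywhere. Replacing $k$ by $-k$ gives $(k+b)\cdot V_j(k)=0$. Adding the two identities gives $k\cdot V_j(k)=0$.

In either case, take a line of the corresponding family on which $s_0\not\equiv0$. Each $s_j$ is proportional to $s_0$ on an interval of this line, and therefore on the whole line. Case 1 gives (P), and Case 2 gives (R).

**Necessity in (c).** Suppose that the prior is also mixing and that (R) fails. Then we are in Case 1 with $r$ nonconstant. Its level sets are null, so there is no common eigenvector.

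Almost every point is the center of a disc $O$ on which $r$ is a strictly monotone function of $k\cdot e$. Cut $O$ into thin strips perpendicular to $e$. Different strips have disjoint ranges of $r$. By (S8), Lemma S4 therefore applies for every $x\in\mathbb Re$.

Mixing implies ergodicity along $\mathbb Re$, so Lemma S3 gives $Wh=0$ for all $h$ supported in $O$. A countable covering gives $W=0$, which contradicts non-normality. ∎

**Proof of Corollary 3.** By isotropy, each $\nabla r_j(k)$ is parallel to $k$. Either (P) or (R) would force all these gradients to vanish, making the spectra proportional. By Theorem 3(b), the regression on the plane is nonlinear.

Suppose that the regression were linear on windows $D_n\supset\{|x|\le n\}$ for all $n$. Let $V$ be a coordinate of some $\nabla\theta_j(x)$. By Lemma S1, $\mathbb E(V\mid Y|_{D_n})\in\mathcal H$ for large $n$.

The conditioning $\sigma$-field lies between that of the disc of radius $n$ and $\sigma(Y)$. By martingale convergence, these conditional means tend to $\mathbb E(V\mid Y)$ in $L^2$. Since $\mathcal H$ is closed, the regression on the plane would be linear, a contradiction. ∎
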